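# Minimax Generalized Single Index Regression with Discontinuous Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a regression function $f\circ g$ can be estimated when the index $g$ is a $\beta$-Hölder function of $d$ variables without critical points and the link $f$ has only bounded variation. The minimax integrated squared error is of order $n^{-\kappa}$, where
$$\kappa=\min\Big\{\frac{\beta}{\beta+d-1},\ \frac{\beta+1}{\beta+d+1},\ \frac23\Big\}.$$
The middle regime is caused by links with many small jumps. This is the case $K=1$ of a formula, exact up to constants, for $K$ tasks that share the index and have different links. For monotone links, which are already as hard to estimate as general ones, we attain the minimax rate up to logarithms in nearly quadratic time, for every $K$ and every $\beta>1$. For one task with an arbitrary link of bounded variation, a second polynomial-time estimator is optimal up to logarithms when $\beta\le d-1$ or $\beta\ge4d-3$.

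## 1 Introduction

The generalized single index model writes a regression function as $\mu=f\circ g$, with an unknown nonlinear index $g$ and an unknown univariate link $f$. Saidi and Kuchibhotla (2026) study this model when $g$ is $\beta$-Hölder, $\beta\geq2$, and $f$ has bounded variation, so that $\mu$ may jump across infinitely many level sets of $g$. For such links they show that a density-weighted local linear estimator has squared error $O_P(n^{-2/(d+2)})$ at almost every point.

Three aims motivate their work. A smooth index should remove the curse of dimensionality. Estimation should not require a joint nonconvex fit of $f$ and $g$. Finally, several samples obeying
$$\mathbb E[Y^{(k)}\mid X^{(k)}=x]=\mu_k(x)=f_k(g(x)),\qquad 1\le k\le K,\tag{1}$$
should be able to pool their information about $g$. Their estimator meets the second aim. Its rate does not improve with $\beta$, however, and they leave (1) unanalyzed.

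We address the three aims together. With $n$ observations per task, we show that the minimax integrated squared error in (1), averaged over tasks, is of exact order
$$n^{-2/3}+\sup_{0<h\le1}\min\Big\{h^\beta,\ \Big(\frac{h^{\beta+1-d}}{n}\Big)^{1/2},\ \frac1{Knh^d}\Big\}.$$
For one task, the one-dimensional rate $n^{-2/3}$ is therefore attainable precisely when $\beta\ge2d-1$. With several tasks there is a threshold: if $\beta\le d-1$, pooling does not improve the worst-case rate until $K$ exceeds $n^{1/(\beta+d-1)}$.

We then construct two computable estimators. The first treats monotone links. It follows the level surfaces of $g$ from coarse to fine scales using only weighted averages and polynomial interpolation. It needs no continuity of the links, no lower bound on their slopes and no diversity among the tasks. The second treats one link of bounded variation.

### 1.1 Related Work

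*Compositional regression.* Juditsky, Lepski and Tsybakov (2009) study Hölder compositions in supremum norm. For an $\alpha$-Hölder link with $\alpha\le1$, Schmidt-Hieber (2020) obtains the integrated rate $n^{-2\alpha/(2\alpha+1)}+n^{-2\alpha\beta/(2\alpha\beta+d)}$, up to logarithms, by empirical risk minimization over neural networks. Neither theory covers jumps. Balabdaoui, Durot and Jankowski (2019) obtain $n^{-2/3}$ for a monotone link and a linear index. Wu and Maggioni (2026a, 2026b) give efficient estimators when the index is the projection onto a curve or a manifold.

*Regression with edges.* A fixed number of $\beta$-smooth edges costs $n^{-\beta/(\beta+d-1)}$ (Korostelev and Tsybakov, 1993; Imaizumi and Fukumizu, 2022). One might expect the rate for $f\circ g$ to be the slower of this and $n^{-2/3}$. That guess fails throughout $d-1<\beta<2d-1$.

*Shared representations.* Maurer, Pontil and Romera-Paredes (2016) prove general risk bounds for joint empirical risk minimization. Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for a shared linear subspace. With monotone links, (1) is a continuous relative of statistical seriation (Flammarion, Mao and Rigollet, 2019), in which the unknown ordering comes from a smooth function.

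*Techniques.* Our entropy bound combines the coding of Hölder functions by Kolmogorov and Tikhomirov (1959) with adaptive partitions in the style of Birman and Solomjak (1967). The first estimator borrows coarse-to-fine registration from Lucas and Kanade (1981), shrinking anisotropic windows from Hristache, Juditsky and Spokoiny (2001), and the interpolation points of Leja (1957). The second uses nonlocal means (Buades, Coll and Morel, 2005) and wavelet shrinkage (Donoho and Johnstone, 1994).

### 1.2 Overview

Section 2 defines the two estimators. Section 3 states the minimax theorem and their guarantees. Section 4 works out the consequences for transfer learning. The longer proofs are in the appendices.

### 1.3 Notation

Put $N=Kn$, $\ell=\log(3N)$ and $q=\lceil\beta\rceil$. Constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $d,\beta,\alpha,B$ below. We write $a\lessapprox b$ for $a\le C\ell^Cb$. The distributional derivative of $f$ is $Df$, and $|Df|$ is its variation measure. Dyadic intervals and cubes are half-open, and "powers of two" may have negative exponents. Running times count operations on real numbers.

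### 1.4 Setting and assumptions

We observe $N$ independent pairs, $n$ identically distributed ones from each task, with $Y_i^{(k)}=\mu_k(X_i^{(k)})+\varepsilon_i^{(k)}$. The covariates lie in $\mathcal D=[-1,2]^d$. Following Juditsky, Lepski and Tsybakov (2009), we avoid boundary effects by measuring the error on a smaller cube, $\Omega=[0,1]^d$.

**Assumption 1.** Fix $d\ge2$, $\beta>1$, $\alpha\in[0,1]$ and $B\ge3^d$.

1. (Index) On $\mathcal D$, the partial derivatives of $g$ of orders $0,\dots,q-1$ are bounded by $B$. Those of order $q-1$ are Hölder with exponent $\beta-q+1$ and constant $B$. Moreover $\|\nabla g\|_2\ge1/B$.
2. (Links) Each $f_k:\mathbb R\to[-1,1]$ is right-continuous, with $|Df_k|(\mathbb R)\le1$. If $\alpha>0$, then also $|f_k(s)-f_k(t)|\le|s-t|^\alpha$.
3. (Covariates) Task $k$ has an unknown $B$-Lipschitz density $p_k$ on $\mathcal D$, with $1/B\le p_k\le B$.
4. (Noise) $\mathbb E[e^{y\varepsilon}\mid X]\le e^{y^2/2}$ for all real $y$.

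The main case is $\alpha=0$, which allows jumps. The noise may depend on $X$, so binary responses are included. The risk of an estimator is
$$\mathcal R(\hat\mu)=\frac1K\sum_{k=1}^K\mathbb E\int_\Omega(\hat\mu_k-\mu_k)^2\,dx .$$

Some condition on $\nabla g$ is necessary. Without one, take $f=\mathbf 1_{[0,\infty)}$ and let $g$ be a sum of tiny bumps with arbitrary signs. This produces arbitrary binary patterns on arbitrarily fine grids, so no estimator is uniformly consistent.

### 1.5 Identifiability

An increasing transformation of $g$ can be absorbed into the links, and the data say nothing about $g$ where all links are flat. Our target is therefore $(\mu_k)_k$. Locally, we remove the first ambiguity by labelling each level surface with the height at which it crosses a fixed vertical line.

Let $\sigma$ be the largest power of two with $\sigma^{\min(\beta-1,1)}\le\ell^{-5}$. Then $\sigma\le\ell^{-5}$ and $1/\sigma\lessapprox1$. Partition $\Omega$ into dyadic cubes $Q$ of side $\sigma$. After declaring one axis vertical, write $x=(z,s)\in\mathbb R^{d-1}\times\mathbb R$. Let $\mathcal Z$ be the base of $Q$ and $x_0=(z_0,s_0)$ its centre.

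For at least one choice of axis, the level surfaces near $Q$ are graphs $s=G(z,t)$ with
$$G(z_0,t)=t,\qquad \mu_k(z,G(z,t))=\phi_k(t):=\mu_k(z_0,t);\tag{2}$$
see Lemma A.1. We call $t$ the *level* of the point $(z,G(z,t))$. Both estimators try all $d$ axes and choose one by validation.

## 2 Estimation procedure

*Monotone links.* Suppose a surface $\hat G(z)$ lies within $\delta$ of $G(z,t)$. Average the responses in a vertical window around $\hat G(z)$ whose width $\Delta$ is much larger than $\delta$. To first order, this average is a constant plus a multiple of $\hat G(z)-G(z,t)$, even if the link jumps. The constant is removed by the normalization (2). The multiplier depends only on the increment of the link across the window. We can therefore correct the surface without knowing the shape of the link. When the correction is too noisy, we average it with corrections from nearby levels and from other tasks.

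Set $\Lambda=\ell^7\sigma^{-d}$. At stage $r$ we use
$$\delta_r=\ell\sigma2^{-r},\qquad\Delta_r=\ell\delta_r,\qquad h_r=\sigma2^{-\lceil r/\beta\rceil},\qquad\tau_r=\Big(\frac{\Lambda}{n\delta_r}\Big)^{1/2}.$$
Let $R$ be the last stage with $\tau_R\le1$. We drop the subscript $r$ when it is clear. The window weights are
$$w^\pm(u)=\Delta^{-1}e^{-|u|/\Delta}\,\mathbf 1\{0<\pm u\le\ell\Delta\},\qquad w=(w^++w^-)/2 .$$
Let $\Pi$ be the $L^2(\mathcal Z)$ projection onto functions that are polynomials of degree less than $q$ on each dyadic cube of side $h$, and let $\Pi(z,z')$ be its kernel.

A *node* $b=(k,I)$ of stage $r$ consists of a task and an interval of length $\delta_r$ with midpoint $t_b$. It carries a surface $\hat G_b:\mathcal Z\to\mathbb R$. Sums attached to $b$ run over the observations $X_i=(z_i,s_i)$ of task $k$ in the current batch with $z_i\in\mathcal Z$. We put $u_{ib}=s_i-\hat G_b(z_i)$.

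A *Leja set* in a finite family of nodes is built greedily. Start from any node. Having chosen $b_1,\dots,b_j$, add a node maximizing $\prod_{i\le j}|t_b-t_{b_i}|$. Stop when $q$ nodes have been chosen or the maximum is zero.

**Algorithm 1 (Multiscale level set alignment).** If $\tau_0>1$, return zero. Otherwise split each task's sample into $2R+4$ batches of size $n'=\lfloor n/(2R+4)\rfloor$. Run steps 1–3 for every cube $Q$ and every axis.

1. *Initialize.* From the first batch compute $\hat p_k=\max(1,\#\{i:X_i^{(k)}\in Q\})/(n'\sigma^d)$. Give each task one node of stage $0$, with $t_b=s_0$ and $\hat G_b\equiv s_0$.

2. For $r=0,\dots,R$, do the following.

   (a) *Contrast.* On a new batch, let $\hat\phi_b^\pm$ be the mean of the responses with weights $w^\pm(u_{ib})$, clipped to $[-1,1]$, with $0/0=0$. Put $\hat\nu_b=\hat\phi_b^+-\hat\phi_b^-$ and $\hat c_b=(\hat\phi_b^++\hat\phi_b^-)/2$. If $|\hat\nu_b|<\tau$ or $r=R$, declare $b$ a *flat leaf*.

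   (b) *Group.* Partition the line into blocks of length $h$. Group the other nodes, from all tasks, by the block containing $t_b$ and by the power of two $a$ with $a\le|\hat\nu_b|<2a$. Put $m=\tau^2/(a^2h^{d-1})$. If $m>1$, remove $\lceil m\rceil$ Leja sets from the group in succession, or fewer if it is exhausted. The removed nodes are *spent leaves*. All nodes left in the group *survive*.

   (c) *Propose.* On a new batch, for every node of a group that has a survivor, including its spent leaves, compute
   $$\hat T_b(z)=\frac1{n'\hat p_k}\sum_i\Pi(z,z_i)\,w(u_{ib})\,(Y_i-\hat c_b),\qquad \check G_b=\hat G_b-\frac{2\Delta}{\hat\nu_b}\hat T_b .$$
   Its proposal is $\tilde G_b=\check G_b-\check G_b(z_0)+t_b$.

   (d) *Pool.* If $m\le1$, the refined surface of a survivor is its own proposal. If $m>1$, interpolate the proposals of each Leja set by a Lagrange polynomial in $t$, and average the $\lceil m\rceil$ interpolants. The refined surface of a survivor $b$ is the value of this average at $t_b$.

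   (e) *Split.* Bisect the interval of each survivor. The child with midpoint $t_b\pm\delta/4$ receives the refined surface shifted by $\pm\delta/4$.

3. *Predict.* For $(z,s)\in Q$ and task $k$, output $\hat c_b$ for the first leaf $b$ of that task with $|s-\hat G_b(z)|\le2\delta_r$, where $r$ is the stage of $b$. Output zero if there is none.

4. *Validate.* In each $Q$, keep the axis with the smallest residual sum of squares on the last batch, summed over tasks.

*General links.* An oscillating link may be invisible at coarse scales, and then Algorithm 1 has nothing to follow. For $K=1$ we instead compare short vertical profiles of the data and average those that match. A convex program then repairs the fit near large jumps.

For this estimator, let $h$ and $h_*$ be the largest powers of two not exceeding $n^{-1/(2\beta+d)}$ and $n^{-1/(\beta+d-1)}$. Put $\delta=h^\beta$, let $L$ be the power of two in $[\ell h/\delta,2\ell h/\delta)$, and set
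$$m_0=\lfloor nh^{d-1}\delta/\ell\rfloor,\qquad\lambda=\ell/\sqrt{m_0},\qquad M=(\sigma/h)^{d-1}.$$
We take $n$ larger than a constant, so that $h\le\sigma$ and $m_0\geq1$. A *column* is one of the $M$ dyadic cubes $A\subset\mathcal Z$ of side $h$. A *cell* is a dyadic cube $U\subset Q$ of side $h$.

A *chart* over $A$ is a polynomial $P(z,t)$ of degree less than $q$, expanded about the centre of $A$ and $t=0$, with coefficients in $n^{-1}\mathbb Z\cap[-\ell,\ell]$. Its constant term must lie in $[-\frac12,\frac32]$ and its coefficient of $t$ in $[\frac34,\frac54]$. Its *bins* are
$$E_j(P)=\{(z,s):z\in A,\ P(z,j\delta)\le s<P(z,(j+1)\delta)\},\qquad-L\le j<L .$$
Its *sections* are the functions $P(\cdot,j\delta)$ with $|j|\le L$.

An *atom* over $A$ is a function
$$\chi(z,s)=\mathbf 1\{z\in A'\}\big(\mathbf 1\{s\ge P_1(z)\}-\mathbf 1\{s\ge P_2(z)\}\big),$$
where $A'\subset A$ is a dyadic cube of side at least $h_*$ and $P_1,P_2$ are sections of charts over $A$. Its weight is $\varpi(\chi)=(n^{-1}+|A'|\,\|P_1-P_2\|)^{1/2}$. The norm here is the sum of the absolute coefficients after $A'$ is rescaled to $[-1,1]^{d-1}$. It is equivalent to the supremum norm on $A'$. The *cost* of a combination $\sum a_\chi\chi$ is $\sum|a_\chi|\varpi(\chi)$.

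**Algorithm 2 (Profile matching).** Split the sample into nine equal batches. For $i\le7$, let $y^{(i)}(P)\in\mathbb R^{2L}$ list the means of the first $m_0$ responses of batch $i$ in each bin of $P$. Return zero if any bin has too few observations. Run steps 1–3 for every $Q$, every axis, every cell $U$ and every chart $P_0$ over the base of $U$.

1. *Match.* For each chart $P$ put $\hat\eta^{(i)}=y^{(i+3)}(P)-y^{(i)}(P_0)$ for $i=1,2,3$, and $S=\{j:|\hat\eta^{(1)}_j|\le\lambda\}$. In each column $A$ choose the chart $P_A$ that minimizes the score
$$\sum_{j\in S}\hat\eta_j^{(2)}\hat\eta_j^{(3)}+\lambda^2|S^c| .$$

2. *Average.* Average the vectors $y^{(7)}(P_A)-\hat\eta^{(1)}\mathbf 1_{S^c}$ over the $M$ columns, where $\hat\eta^{(1)}$ and $S$ are those of $P_A$. Soft-threshold the orthonormal Haar coefficients of the result at $\lambda/\sqrt M$, obtaining a vector $\hat\theta$. Put $F=\sum_j\hat\theta_j\mathbf 1_{E_j(P_0)}$.

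3. *Repair.* Clip the responses of batch 8 to $[-\ell,\ell]$. For each $\varrho\in\{2^j/n:0\le j\le2\log_2n\}$, minimize the residual sum of squares of $F+H$ on $U$, to within $1/n$, over combinations $H$ of atoms of cost at most $\varrho$. Clip the fit to $[-1,1]$.

4. *Validate.* In each cell, choose the axis, $P_0$ and $\varrho$ by least squares on batch 9.

Both algorithms use only $d$ and $\beta$.

## 3 Asymptotics of the Estimators

Define
$$\Psi(h)=\min\Big\{h^{(1+\alpha)\beta},\ \Big(\frac{h^{\beta+1-d}}n\Big)^{1/2},\ \frac1{Nh^d}\Big\},\qquad\psi=\sup_{0<h\le1}\Psi(h).$$

**Theorem 3.1 (Minimax rate).** *For all $n,K\ge1$,*
$$\inf_{\hat\mu}\ \sup\ \mathcal R(\hat\mu)\asymp n^{-2/3}+\psi,$$
*where the supremum runs over all models satisfying Assumption 1. The lower bound already holds for nondecreasing links, uniform covariates and standard Gaussian noise.*

The proof is in Appendices B.1 and B.2. The three terms of $\Psi$ have a simple meaning. Let each link be a staircase with $1/a$ steps of height $a$ and width $h^\beta$. Perturb $g$ by $h^\beta$ on cubes of side $h$. This changes each $\mu_k$ by $ah^\beta$ in squared norm. Three conditions limit $a$:

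- The staircase is admissible if $a\lesssim h^{\alpha\beta}$.
- One step cannot reveal the perturbation on a cube if $na^2h^{\beta+d-1}\lesssim1$.
- All the steps crossing the cube cannot reveal it together if, in addition, $Nah^{\beta+d}\lesssim1$.

The largest permitted value of $ah^\beta$ is of order $\Psi(h)$.

**Corollary 3.2 (One task).** *For $K=1$ and $\alpha=0$, the minimax risk is of order*
$$\begin{cases}n^{-\beta/(\beta+d-1)},&\beta\le d-1,\\ n^{-(\beta+1)/(\beta+d+1)},&d-1\le\beta\le2d-1,\\ n^{-2/3},&\beta\ge2d-1.\end{cases}$$

*Proof.* Take $K=1$ in Corollary 4.1 below and compare with $n^{-2/3}$. ∎

For $\beta=2$ this gives $n^{-3/5}$ when $d=2$ and $n^{-2/(d+1)}$ when $d\ge3$. Both are faster than the pointwise bound $n^{-2/(d+2)}$ of Saidi and Kuchibhotla, although our loss also counts the points next to jumps.

**Theorem 3.3 (Monotone links).** *Suppose Assumption 1 holds and each $f_k$ is monotone, in a direction that may depend on $k$. Then Algorithm 1 satisfies*
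$$\mathcal R(\hat\mu)\lessapprox n^{-2/3}+\psi .$$
*On every input it uses $\lessapprox N^2$ operations.*

The proof is in Appendix B.3. The algorithm does not use $\alpha$, so it adapts to the regularity of the links. When $\alpha=1$ we have $\psi=N^{-2\beta/(2\beta+d)}$. For one monotone Lipschitz link, it thus attains the rate of Schmidt-Hieber (2020) without nonconvex optimization.

**Theorem 3.4 (Links of bounded variation).** *Suppose Assumption 1 holds with $K=1$ and $\alpha=0$. Then Algorithm 2 runs in time $O(n^C)$ and satisfies*
$$\mathcal R(\hat\mu)\lessapprox n^{-\frac{\beta}{\beta+d-1}}+n^{-\frac{3\beta+1}{4\beta+2d}}+n^{-2/3}.$$

The proof is in Appendix B.4. The first term dominates when $\beta\le d-1$ and the last when $\beta\ge4d-3$. In both ranges the bound is minimax up to logarithms. In particular, a sufficiently smooth index gives the one-dimensional rate in polynomial time for every link of bounded variation.

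**Remark 3.5 (Limits of the computational results).** For $d-1<\beta<4d-3$, Theorem 3.4 does not match Corollary 3.2. We do not know whether a polynomial-time estimator can match it there for all nonmonotone links. Throughout, $d$ and $\beta$ are fixed. The constants and the powers of $\ell$ grow with $d$, and the tuning parameters were chosen to keep the proofs short.

## 4 Example: transfer learning with a shared index

We now ask how much the tasks in (1) gain from each other when the links may jump. If $g$ were known, the rate would be $n^{-2/3}$, so $\psi$ is the price of learning it.

**Corollary 4.1.** *Let $\alpha=0$ and $K_*=n^{1/(\beta+d-1)}$. Then*
$$\psi=\begin{cases}n^{-\frac{\beta}{\beta+d-1}},&K\le K_*,\ \beta\le d-1,\\[1mm] K^{-\frac{\beta+1-d}{\beta+d+1}}\,n^{-\frac{\beta+1}{\beta+d+1}},&K\le K_*,\ \beta\ge d-1,\\[1mm] (Kn)^{-\frac{\beta}{\beta+d}},&K\ge K_* .\end{cases}$$

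*Proof.* The first term of $\Psi(h)$ is at most the second exactly when $h\le1/K_*$. If $K\ge K_*$, the first and third terms cross at $h=N^{-1/(\beta+d)}\le1/K_*$, which gives the last case.

If $K\le K_*$, then $\Psi(h)=h^\beta$ for $h\le1/K_*$, and beyond that point only the last two terms matter. For $\beta\le d-1$ both are nonincreasing, so the maximum is at $1/K_*$. For $\beta>d-1$ the maximum is at their crossing point $h=(K^2n)^{-1/(\beta+d+1)}$, which lies in $[1/K_*,1]$. ∎

Tasks help each other only when their links vary at nearby levels of $g$. One task locates a jump surface using patches of side $1/K_*$. Fewer than $K_*$ tasks can place their jumps more than one patch apart, which explains the plateau in the first case.

Solving $\psi\le n^{-2/3}$ gives the number of tasks needed to match an oracle who knows $g$.

| Smoothness of the index | Order of the smallest sufficient $K$ |
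|---|---|
| $\beta\le2d-2$ | $n^{(2d-\beta)/(3\beta)}$ |
| $2d-2\le\beta\le2d-1$ | $n^{(2d-1-\beta)/(3(\beta+1-d))}$ |
| $\beta\ge2d-1$ | $1$ |

For monotone links, Algorithm 1 attains every entry up to logarithms.

## 5 Conclusion

The minimax rate of generalized single index regression with links of bounded variation is governed by staircases, and it has three regimes in the smoothness of the index. The same formula measures the value of sharing an index across tasks. Monotonicity leaves this rate unchanged and allows it to be attained in nearly quadratic time. For nonmonotone links, the best polynomial-time rate remains open when $d-1<\beta<4d-3$ and when the number of tasks grows.

## Appendix A. Preliminaries on level coordinates

In the proofs of Theorems 3.3 and 3.4 we assume that $N$ exceeds a constant. This is harmless because all estimates lie in $[-1,1]$. An event has *high probability* if it fails with probability at most $CN^Ce^{-c\ell^2}$. Any $N^C$ such events may be intersected, and their failure adds $O(1/N)$ to the risk.

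**Lemma A.1.** *(i) For every Borel set $E\subset\mathbb R$, the set $\{x\in\Omega:g(x)\in E\}$ has volume at most $C|E|$.*

*(ii) There is a constant $r_0>0$ with the following property. For each $Q$ and at least one axis, (2) holds on $\mathcal Z\times[s_0-r_0,s_0+r_0]$ for a function $G$ of $\beta$-Hölder norm at most $C$, and*
$$|G(z,t)-t|\le C\sigma,\qquad|\partial_tG(z,t)-1|\le C\ell^{-5}.\tag{3}$$

*Proof.* At each point some partial derivative of $g$ has modulus at least $1/(B\sqrt d)$. Since $\nabla g$ is Hölder, it stays above half this value on a cube of fixed size. Cover $\Omega$ by finitely many such cubes. Fubini's theorem then gives (i).

For (ii), take that coordinate as vertical at $x_0$ and solve $g(z,G)=g(z_0,t)$ by the implicit function theorem. The derivatives of $G$ of orders $1,\dots,q-1$ are polynomials in $1/\partial_sg$ and the derivatives of $g$ of order less than $q$. This bounds the Hölder norm. Finally, $G(z_0,t)=t$, and $\partial_tG$ is Hölder with exponent $\min(\beta-1,1)$. The choice of $\sigma$ gives (3). ∎

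We call this axis *good*. Extend $\phi_k$ by constants outside $[s_0-r_0,s_0+r_0]$ and take its right-continuous version. For each $z$, this changes (2) at only countably many levels. Since $g(z_0,\cdot)$ is monotone and Lipschitz on that interval,
$$|D\phi_k|(\mathbb R)\le1,\qquad|\phi_k(t)-\phi_k(t')|\le C|t-t'|^\alpha,$$
and $\phi_k$ is monotone whenever $f_k$ is.

## Appendix B. Proofs of key results

### B.1 Proof of the lower bound in Theorem 3.1

Use uniform covariates and standard Gaussian noise. The Kullback–Leibler divergence between two models is then at most $n\sum_k\int(\mu_k-\mu_k')^2$.

*The term $n^{-2/3}$.* Take $g(x)=x_d$ and divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. On $[0,1]$ let $f_k$ be $t/2$ plus, on each interval, either zero or a smooth bump of height $cn^{-1/3}$. Extend $f_k$ by constants. For small $c$ these links are nondecreasing and admissible. Each bump has squared norm of order $c^2/n$, so Lemma C.4 gives a risk $\gtrsim n^{-2/3}$.

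*The term $\psi$.* Let $\bar h=N^{-1/(2\beta+d)}$. For $h\le\bar h$, each term of $\Psi(h)$ is at least $h^{2\beta}$. For $h\ge\bar h$ we have $\Psi(h)\le\bar h^{2\beta}\le\Psi(\bar h)$. Hence some power of two $h\le\bar h$ satisfies $\Psi:=\Psi(h)\gtrsim\psi$ and $\Psi\ge h^{2\beta}$.

Let $J$ be the power of two in $[h^\beta/\Psi,2h^\beta/\Psi)$, so that $h^{-\alpha\beta}\le J<2h^{-\beta}$. Put $\delta=c_0h^\beta$ and $a=c_1/J$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. For each dyadic cube $U\subset\Omega$ of side $h$, let $\zeta_U$ be its rescaling to $U$. Define
$$g_\omega(x)=x_d+\delta\sum_U\omega_U\zeta_U(x),\qquad\omega_U\in\{0,1\}.$$
For a small $c_0\le1/32$, all these indices satisfy Assumption 1.

Divide $[0,1]$ into $1/h$ layers of length $h$. Give task $k$ a set $T_k$ of $J$ points as follows.

- If $Jh\le1$, take the midpoints of the layers whose number is congruent to $k$ modulo $1/(Jh)$.
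- If $Jh>1$, take $Jh$ points with spacing $1/(4J)$ in the middle quarter of every layer.

In both cases the points of $T_k$ are at least $1/(4J)\ge4\delta$ apart. Each layer contains at most $1+KJh$ points, counted over all tasks. Let
$$f_k(t)=a\sum_{t'\in T_k}\min\{1,(t-t')_+/\delta\}.$$
This link is nondecreasing and has variation $c_1$. An interval of length $y\le1$ meets at most $2+4Jy$ ramps. The increment over it is therefore at most
$$2a(y/\delta)^\alpha+4aJy\le(2c_0^{-\alpha}+4)c_1y^\alpha .$$
So the links are admissible for small $c_1$.

On $U$, the functions $\mu_k$ depend only on $\omega_U$. When $\omega_U$ is flipped, the ramp at $t'$ changes $\mu_k$ by at most $a$, and only where $|x_d-t'|\le\delta$. On a vertical line through the central part of $U$, the ramp is shifted by exactly $\delta$, and the squared change integrates to $\frac23a^2\delta$. If the layer of $U$ holds $J_U$ ramps in total, the squared distance summed over tasks is therefore
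$$d_U\asymp J_Ua^2\delta h^{d-1}.$$
Using $1/J\le\Psi/h^\beta$, we get
$$nd_U\lesssim c_1^2\big(n\Psi^2h^{d-1-\beta}+Nh^d\Psi\big)\le2c_1^2 .$$
For small $c_1$, Lemma C.4 applies. Since $\sum_UJ_U=KJh^{1-d}$, the risk is at least a constant times $K^{-1}\sum_Ud_U\asymp Ja^2\delta\asymp\Psi$. ∎

### B.2 Proof of the upper bound in Theorem 3.1

Let $\epsilon^2=C_0(n^{-2/3}+\psi)$ with $C_0$ large. If $\epsilon\ge1$, the zero estimator suffices. Otherwise we build a set of at most $\exp(CN\epsilon^2)$ tuples that approximates every admissible $(\mu_k)$ to within $C\epsilon$ in each $L^2(\Omega)$ norm. Lemma C.2 then finishes the proof.

*Step 1: the accuracy needed for $g$.* Let $\operatorname{osc}_k(t,y)$ be the oscillation of $f_k$ on $(t-y,t+y)$, and put
$$\rho_k(t)=\max\{y\in(0,1]:\ y\operatorname{osc}_k(t,y)\le\epsilon^2\}.$$
The maximum exists by left continuity in $y$. We have $\rho_k\ge\epsilon^2$, and inclusion of intervals shows that $\rho_k$ is 1-Lipschitz.

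Suppose that $|\tilde g-g|\le\rho_k(g)/3$ on $\Omega$. At a point where $g=t$, the difference $|f_k(\tilde g)-f_k(g)|$ is at most $\epsilon^2/\rho_k(t)$. It is also at most the variation of $f_k$ within distance $\rho_k(t)/3$ of $t$. Multiplying these bounds and using Lemma A.1(i),
$$\int_\Omega(f_k\circ\tilde g-f_k\circ g)^2\lesssim\epsilon^2\iint\frac{\mathbf 1\{|t'-t|\le\rho_k(t)/3\}}{\rho_k(t)}\,dt\,|Df_k|(dt')\lesssim\epsilon^2.\tag{4}$$
For the last step, the indicator forces $|t'-t|\le\rho_k(t')/2$ and $\rho_k(t)\ge\frac34\rho_k(t')$. The inner integral is thus at most $4/3$.

*Step 2: an adaptive partition.* For a dyadic cube $U$ of side $h$ and centre $x_U$, take the Taylor polynomial of $g$ of degree $q-1$ in the variable $(x-x_U)/h$. Round its coefficients to $h^\beta\mathbb Z$ and call the result $P_U$. Then $|g-P_U|\le C_1h^\beta$ on $U$.

Put $y_h=3C_1h^\beta$. Starting from $\Omega$, split a cube of side $h$ whenever $\rho_k(g(x))<y_h$ for some task $k$ and some $x$ in the cube. The process ends because $\rho_k\ge\epsilon^2$. Set $\tilde g=P_U$ on each final cube. Then (4) holds for all $k$.

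*Step 3: counting the splits.* Call a dyadic interval $I$ *heavy* for task $k$ if $|I|\,|Df_k|(I)>\epsilon^2$. Each heavy interval has length above $\epsilon^2$, so it contains a minimal heavy interval. The minimal ones are disjoint. The sum of $1/|I'|$ over all dyadic $I'\supseteq I$ is $2/|I|$. Hence
$$\sum_{I\text{ heavy}}\frac1{|I|}\le\sum_{I\text{ minimal}}\frac2{|I|}\le\frac2{\epsilon^2}\sum_{I\text{ minimal}}|Df_k|(I)\le\frac2{\epsilon^2}.\tag{5}$$

Only $O(1)$ cubes have $y_h>1$. If any other cube is split, then $y_h\operatorname{osc}_k(t,y_h)>\epsilon^2$ for some $k$ and some value $t$ of $g$ on that cube. This has two consequences.

First, $2y_h^{1+\alpha}>\epsilon^2$, so $h^{(1+\alpha)\beta}>\psi$ when $C_0$ is large. By the definition of $\psi$, either
$$h^{-d}\le N\psi\qquad\text{or}\qquad h^{\beta+1-d}\le n\psi^2.\tag{6}$$

Second, let $l_h$ be the power of two in $[2y_h,4y_h)$. Two dyadic intervals of length $l_h$ cover $(t-y_h,t+y_h)$, and one of them is heavy for task $k$. On the whole cube, $g$ stays within $Ch$ of that interval. By Lemma A.1(i), each heavy interval accounts in this way for at most $Ch^{1-d}$ cubes.

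Let $\mathcal N_h$ count the pairs $(k,I)$ with $I$ heavy for $k$ and $|I|=l_h$. The lengths $l_h$ are distinct, so (5) gives $\sum_h\mathcal N_hh^{-\beta}\lesssim K/\epsilon^2$. At scales satisfying the first inequality in (6), we count all $h^{-d}$ cubes. At the other scales, we count $Ch^{1-d}\mathcal N_h$ cubes. The total number of splits is
$$\lesssim1+N\psi+n\psi^2\sum_h\mathcal N_hh^{-\beta}\lesssim1+N\psi+\frac{N\psi^2}{\epsilon^2}\lesssim N\epsilon^2 .$$

*Step 4: the net.* There are at most $\exp(CN\epsilon^2)$ trees of this size. On a child cube of side $h$, the child's polynomial is within $Ch^\beta$ of its parent's. By equivalence of norms, it has $O(1)$ possible values once the parent's is known. The root also has $O(1)$ possible values. So there are at most $\exp(CN\epsilon^2)$ possible functions $\tilde g$.

For each $\tilde g$, apply Lemma C.5 to the law of $\tilde g$ under Lebesgue measure on $\Omega$. This gives an $\epsilon$-net of the functions $f\circ\tilde g$ with at most $e^{C/\epsilon}$ elements. We need one element per task, and $K/\epsilon\le N\epsilon^2$ because $n\epsilon^3\ge1$. ∎

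### B.3 Proof of Theorem 3.3

If $\tau_0>1$, then $n\lessapprox1$ and there is nothing to prove. Otherwise $2^R\le n$ and $n'\gtrsim n/\ell$. At every stage,
$$h^\beta\le\delta/\ell,\qquad\delta\lessapprox h^\beta,\qquad1/N\le\tau/\ell^2.\tag{7}$$
Fix $Q$ and a good axis. We show by induction that, with high probability, every node satisfies
$$\sup_{z\in\mathcal Z}|e_b(z)|\le\delta,\qquad e_b:=\hat G_b-G(\cdot,t_b).\tag{8}$$
At stage zero this follows from (3), since $\delta_0=\ell\sigma$.

Under (8), all windows lie within $O(\ell^3\sigma)=O(\ell^{-2})$ of $x_0$. On them, $p_k=p_k(x_0)(1+O(\ell^{-2}))$. Since $n'\sigma^d\gtrsim\ell^{10}$, Lemma C.3 gives $\hat p_k=p_k(x_0)(1+O(\ell^{-2}))$ with high probability. Each step below is conditional on all earlier batches.

*Step 1: the smoothed link.* Fix a node $b$ satisfying (8), and write $\phi=\phi_k$. Define
$$\phi^\pm(t)=\int_0^\infty\frac{e^{-u/\Delta}}{\Delta}\phi(t\pm u)\,du,\qquad\bar\phi=\frac{\phi^++\phi^-}2,\qquad\nu=\phi^+-\phi^-,\qquad v=|\nu| .$$
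Fubini's theorem and monotonicity give
$$v(t)=\int e^{-|t-t'|/\Delta}\,|D\phi|(dt'),\qquad\bar\phi'=\frac{\nu}{2\Delta},\qquad|(\phi^\pm)'|\le\frac v\Delta .\tag{9}$$
Thus $\nu$ has constant sign and $v(t')\le e^{|t-t'|/\Delta}v(t)$. Put $v_b=v(t_b)$ and $\nu_b=\nu(t_b)$. Since $\Delta=\ell\delta$, for $|y|\le4\delta$ we obtain
$$\bar\phi(t_b+y)=\bar\phi(t_b)+\frac{\nu_b}{2\Delta}\,y+O\Big(\frac{v_b}{\ell^2}\Big),\qquad\phi^\pm(t_b+y)=\phi^\pm(t_b)+O\Big(\frac{v_b}\ell\Big).\tag{10}$$
Because $\phi$ lies between $\phi^-$ and $\phi^+$, we also have
$$|\phi(t_b+y)-\bar\phi(t_b)|\lesssim v_b .\tag{11}$$
The Hölder bound on $\phi$ and (9) give
$$v_b\lesssim\Delta^\alpha,\qquad\sum_bv_b\lesssim\ell,\tag{12}$$
where the sum is over the nodes of one task at one stage.

*Step 2: window averages.* Let $c\in[-1,1]$ satisfy $|c-\bar\phi(t_b)|\lesssim v_b$, and let $\pi(u)=1+O(\ell^{-2})$. We claim that, for all $z\in\mathcal Z$,
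$$\int w^\pm(u)\pi(u)\big(\mu_k(z,\hat G_b(z)+u)-c\big)\,du=\phi^\pm(t_b+e_b(z))-c+O\Big(\frac{v_b}{\ell^2}+\frac1N\Big).\tag{13}$$

Write $t=t_b+e_b(z)$. By (3), for $|u|\le\ell\Delta$ the point $(z,\hat G_b(z)+u)$ has level within $C\ell^{-3}\delta\le\delta/\ell$ of $t+u$. By monotonicity and (9),
$$\int w^\pm(u)\,\big|\mu_k(z,\hat G_b(z)+u)-\phi(t+u)\big|\,du\le|\phi^\pm(t+\delta/\ell)-\phi^\pm(t-\delta/\ell)|\lesssim\frac{v_b}{\ell^2}.$$
Monotonicity and (11) also give
$$\int w^\pm(u)\,|\phi(t+u)-c|\,du\le v(t)+|\phi(t)-c|\lesssim v_b .$$
So replacing $\pi$ by one costs $O(v_b/\ell^2)$. Removing the truncation of $w^\pm$ costs $O(e^{-\ell})$. This proves (13).

*Step 3: the contrast.* Take $c=\bar\phi(t_b)$. Before clipping, $\hat\phi_b^\pm-c$ is the ratio of $\sum_iw^\pm(u_{ib})(Y_i-c)$ to $\sum_iw^\pm(u_{ib})$. Divide both sums by $n'\sigma^{d-1}p_k(x_0)$. By (10) and (13), their means are
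$$\phi^\pm(t_b)-c+O(v_b/\ell+1/N)\qquad\text{and}\qquad1+O(\ell^{-2}).$$
Lemma C.3 applies with $W\lesssim1/(n'\sigma^{d-1}\Delta)\lesssim\tau^2\ell^{-7}$ and $\Sigma\lesssim1$. With high probability, both sums are within $\tau/\ell$ of their means. Since $|\phi^\pm(t_b)-c|=v_b/2$, it follows that
$$|\hat\nu_b-\nu_b|+|\hat c_b-\bar\phi(t_b)|\lesssim(v_b+\tau)/\ell .\tag{14}$$

A flat leaf therefore has $v_b\le2\tau$. This includes stage $R$, where $\tau>2^{-1/2}$ and $v_b\le1$. Every other node has $v_b\ge\tau/2$ and $\hat\nu_b=\nu_b(1+O(1/\ell))$. In a group with parameter $a$, we thus have $v_b\asymp a$.

*Step 4: the mean of a proposal.* Apply (13) with $c=\hat c_b$ and $\pi=p_k/\hat p_k$, and then use (10) and (7). This gives $\mathbb E\hat T_b=\Pi T_b$, where
$$T_b(z)=\bar\phi(t_b)-\hat c_b+\frac{\nu_b}{2\Delta}e_b(z)+O(v_b/\ell^2).$$
Hence
$$\hat G_b-\frac{2\Delta}{\hat\nu_b}T_b=G(\cdot,t_b)+\text{constant}+O(\delta/\ell).$$
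The projection $\Pi$ is bounded in supremum norm. It fixes constants, and it fixes $\hat G_b$ because the meshes are nested. It reproduces $G(\cdot,t_b)$ up to $O(h^\beta)$. The normalization at $z_0$ removes the constant, since $G(z_0,t_b)=t_b$. Therefore
$$\sup_z|\mathbb E\tilde G_b(z)-G(z,t_b)|\lesssim\delta/\ell .\tag{15}$$

*Step 5: pooling.* The refined surface of a survivor $b$ is a combination $\sum_{b'}\gamma_{b'}\tilde G_{b'}$ over its group. The weights do not depend on the proposal batch. By Lemma C.1 and the disjointness of the Leja sets,
$$\sum_{b'}|\gamma_{b'}|\lesssim1,\qquad\max_{b'}|\gamma_{b'}|\lesssim1/m,$$
and the weights reproduce polynomials of degree less than $q$ at $t_b$. The same statements hold trivially when $m\le1$. All midpoints in the group are within $h$ of $t_b$. Taylor's theorem, (7) and (15) show that the refined surface has bias $O(\delta/\ell)$.

For its fluctuation, fix $z$. Up to a nonrandom term, $\sum_{b'}\gamma_{b'}\check G_{b'}(z)$ is a sum of independent contributions, one from each observation. The contribution of observation $i$ is bounded by $W_i(2+|\varepsilon_i|)$, where
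$$W_i=\frac{C\Delta}{an'}\,|\Pi(z,z_i)|\sum_{b'}|\gamma_{b'}|\,w(u_{ib'})$$
and $b'$ runs over the group's nodes from the task of that observation.

The midpoints of these nodes are $\delta$-separated. Hence (3) and (8) give $\sum_{b'}w(u_{ib'})\lesssim1/\delta$. Also $|\Pi(z,z')|\lesssim h^{1-d}$ and $\int|\Pi(z,z')|\,dz'\lesssim1$. With $m=\Lambda/(n\delta a^2h^{d-1})$, we find
$$W_i\lesssim\frac{\ell}{an'h^{d-1}m}\lesssim\frac{\ell^2a\delta}\Lambda,\qquad\sum_i\mathbb EW_i\lesssim\frac{\ell\delta}a .$$
Since $a\le2$, Lemma C.3 shows that a deviation above $\delta/\ell$ has probability at most $2\exp(-c\Lambda/\ell^5)$.

The fluctuation is piecewise polynomial. Its supremum is at most a constant times its maximum over $O(h^{1-d})\le N^C$ fixed points. The normalization at $z_0$ at most doubles it. So, with high probability, the refined surface is within $C\delta/\ell\le\delta/4$ of $G(\cdot,t_b)$. By (3), each child has error at most $\delta/4+C\ell^{-5}\delta\le\delta/2$. This proves (8) at the next stage.

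*Step 6: the loss.* Let $x=(z,s)\in Q$. By (3), its level lies in the root interval, hence in the interval of some leaf of task $k$. That leaf satisfies $|s-\hat G_b(z)|\le2\delta$.

Conversely, if a leaf satisfies this inequality, then the level of $x$ is within $4\delta$ of $t_b$. By (11) and (14), $|\hat c_b-\mu_k(x)|\lesssim v_b+\tau$. Each leaf is used on a set of volume at most $4\delta$, so
$$\frac1K\sum_k\int_Q(\hat\mu_k-\mu_k)^2\lesssim\frac1K\sum_{r=0}^R\ \sum_{\text{leaves }b\text{ of stage }r}\delta_r(v_b+\tau_r)^2.\tag{16}$$

Consider first the flat leaves. A task has at most $2^r\le1/\delta$ nodes at stage $r$. Their parents are not flat, so by (12) it also has at most $C\ell/\tau$ nodes. The flat leaves of one stage therefore contribute
$$\lesssim\delta\tau^2\min\Big\{\frac1\delta,\frac\ell\tau\Big\}\le\delta\tau^2\,\delta^{-1/3}\Big(\frac\ell\tau\Big)^{2/3}=\Big(\frac{\ell\Lambda}n\Big)^{2/3}\lessapprox n^{-2/3}.$$

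Now consider the spent leaves of one stage and one value of $a$. Each has $v_b+\tau\lesssim a$. There are $O(1/h)$ groups, each with at most $2qm$ spent leaves. By (12), their total number is also $O(K\ell/a)$. Their contribution to (16) is therefore
$$\lesssim\min\Big\{\frac{\delta a^2m}{Kh},\ \ell\delta a\Big\}=\min\Big\{\frac\Lambda{Nh^d},\ \ell\delta a\Big\}.$$
Here $a\lesssim\Delta^\alpha$ by (12). Spent leaves occur only when $m>1$, which means $a^2<\Lambda/(n\delta h^{d-1})$. Since $\delta\lessapprox h^\beta$, the contribution is $\lessapprox\Psi(h)\le\psi$.

There are $O(\ell)$ stages, $O(\ell)$ values of $a$ and $\sigma^{-d}\lessapprox1$ cubes. By Lemma C.2, validation costs a constant factor and an additional $O(\ell/N)$ per cube. This proves the risk bound.

*Step 7: running time.* For one cube and one axis there are at most $2K2^R\le2N$ nodes. A contrast costs $O(n)$ operations, and choosing one Leja point costs $O(N)$.

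A group with a survivor has $m\le K2^r$. In that case
$$h^{1-d}=ma^2n\delta/\Lambda\le4N\delta_0/\Lambda\le N .$$
Every surface that is computed thus has $O(N)$ coefficients. The averaged interpolant is formed once per group, so proposals and pooling cost $O(N)$ per node. One prediction costs $O(n)$, and validation needs at most $N$ predictions. The total is $O(\sigma^{-d}N^2)$. ∎

### B.4 Proof of Theorem 3.4

There are $O(n^C)$ charts and atoms, and step 3 of the algorithm is a convex quadratic program. The running time is therefore polynomial.

For large $n$, every chart has $\frac12\le\partial_tP\le2$ on its domain. Its bins are disjoint subsets of $\mathcal D$ with volume of order $h^{d-1}\delta$. With high probability, each bin contains at least $m_0$ points of every batch. We may therefore analyze the algorithm as if batches 1–7 were infinite.

Put $\theta_j(P)=\mathbb E[Y\mid X\in E_j(P)]$. The errors $y_j^{(i)}(P)-\theta_j(P)$ are then centred and sub-Gaussian with variance proxy $2/m_0=2\lambda^2/\ell^2$. They are independent across batches and across disjoint bins.

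Fix $Q$, a good axis and a cell $U$. Write $\phi=\phi_1$, let $t_0$ be the level of the centre of $U$, and put
$$V_U=|D\phi|([t_0-3\ell h,t_0+3\ell h]).$$
Within one column, the levels of the cell centres are $h/2$-separated. Hence
$$\sum_{U\subset Q}V_U\lesssim\ell h^{1-d}.\tag{17}$$

*Step 1: good charts.* In each column $A$, take the Taylor polynomial of $G(z,t_0+t)$ and round its coefficients. This gives a chart $P_A^*$ with error $O(\ell^\beta\delta)$ for $|t|\le L\delta$. Points of its $j$-th bin have level within $O(\ell^\beta\delta)$ of $t_0+j\delta$. Therefore
$$\sum_j|\theta_j(P_A^*)-\phi(t_0+j\delta)|\lessapprox V_U .\tag{18}$$
Let $P_0$ be this chart over the base of $U$. Its bins cover $U$. Write $\theta=\theta(P_0)$. By (18),
$$\|\theta(P_A^*)-\theta\|_1\lessapprox V_U,\qquad\sum_j|\theta_{j+1}-\theta_j|\lessapprox V_U .\tag{19}$$

*Step 2: matching.* For any chart $P$, put
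$$\eta=\theta(P)-\theta,\qquad\Gamma(P)=\sum_{j\in S}\eta_j^2+\lambda^2|S^c| .$$
With high probability, $\|\hat\eta^{(1)}-\eta\|_\infty\le\lambda/2$. Then $|\eta_j|\le3\lambda/2$ on $S$ and $|\eta_j|\ge\lambda/2$ off $S$. It follows that $\Gamma(P)\le2\lambda\|\eta\|_1$.

Given $S$, the score has mean $\Gamma(P)$. Its fluctuation is a linear sub-Gaussian term plus a sum of independent products of centred sub-Gaussian variables. The sub-Gaussian tail bound and Bernstein's inequality give, with high probability,
$$|\text{score}-\Gamma(P)|\le\lambda\sqrt{\Gamma(P)}+\lambda^2\sqrt L\le\tfrac12\Gamma(P)+2\lambda^2\sqrt L .$$
Comparing $P_A$ with $P_A^*$ and using (19), we obtain in every column
$$\Gamma(P_A)\lessapprox\lambda V_U+\lambda^2\sqrt L .$$

*Step 3: averaging.* Condition on batches 1–6. The vector contributed by column $A$ has mean
$$\theta+\eta\mathbf 1_S+(\eta-\hat\eta^{(1)})\mathbf 1_{S^c},$$
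whose squared distance from $\theta$ is at most $\Gamma(P_A)$. The average thus has squared bias at most $\max_A\Gamma(P_A)$.

Bins in different columns are disjoint. So, with high probability, every Haar coefficient of the noise in the average is at most $\lambda'=\lambda/\sqrt M$ in modulus. Soft-thresholding is 1-Lipschitz. In the absence of bias, it recovers a coefficient $\vartheta$ to within $\min(|\vartheta|,2\lambda')$.

There are $2L/l$ Haar coefficients of $\theta$ with support length $l$. By (19), their absolute sum is $\lessapprox V_U\sqrt l$. Their squared errors therefore add up to
$$\lessapprox\min\{\lambda'^2L/l,\ \lambda'V_U\sqrt l\}\le L^{1/3}V_U^{2/3}\lambda'^{4/3}.$$
The constant coefficient adds at most $4\lambda'^2$. Summing over the $O(\ell)$ lengths $l$ gives
$$\|\hat\theta-\theta\|_2^2\lessapprox\lambda V_U+\lambda^2\sqrt L+L^{1/3}V_U^{2/3}(\lambda^2/M)^{2/3}.$$

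Let $F_U^*=\sum_j\theta_j\mathbf 1_{E_j(P_0)}$, and let $F_U$ be the corresponding estimate. Multiply the last bound by the bin volume and sum over the at most $h^{-d}$ cells. We use
$$\lambda^2\lessapprox\frac1{nh^{d-1}\delta},\qquad\frac{\lambda^2}M\lessapprox\frac1{n\delta},\qquad L\lessapprox\frac h\delta .$$
Hölder's inequality and (17) give $\sum_UV_U^{2/3}\lessapprox h^{2/3-d}$. The result is
$$\sum_U\int_U(F_U-F_U^*)^2\lessapprox\Big(\frac{h^{\beta+1-d}}n\Big)^{1/2}+\frac{h^{-d+(1-\beta)/2}}n+n^{-2/3}\asymp h^{(3\beta+1)/2}+n^{-2/3}.\tag{20}$$

*Step 4: the remainder has small cost.* Let $j(t)=\lceil(t-t_0)/\delta\rceil$. Almost everywhere on $U$,
$$\mu-F_U^*=\sum_j\big(\phi(t_0+j\delta)-\theta_j\big)\mathbf 1_{E_j(P_0)}+\int\Big(\mathbf 1\{s\ge G(z,t)\}-\mathbf 1\{s\ge P_0(z,j(t)\delta)\}\Big)D\phi(dt),$$
where the integral is over $(t_0-L\delta,t_0+L\delta]$. Each bin indicator is an atom. By (18), the first sum has cost $\lessapprox V_Uh^{(\beta+d-1)/2}$.

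For each $t$ and each $h'=h,h/2,\dots,h_*$, approximate $G(\cdot,t)$ on dyadic cubes of side $h'$ by its Taylor polynomials. Re-expand these about the centre of the column and round them. They become sections of charts, with error $O(h'^\beta)$ on their cubes.

Now telescope the integrand through these approximations. Scale $h'$ uses $(h/h')^{d-1}$ atoms, each of weight $\lessapprox h'^{(\beta+d-1)/2}$. What is left is bounded by one and supported on a set of volume $O(h^{d-1}h_*^\beta)$.

There are finitely many atoms, so integrating in $t$ gives a combination $H_U^*$ with
$$\operatorname{cost}(H_U^*)\lessapprox V_Uh^{d-1}\max_{h_*\le h'\le h}h'^{(\beta+1-d)/2},\qquad\int_U(\mu-F_U^*-H_U^*)^2\lesssim V_Uh^{d-1}h_*^\beta .$$
The maximum is attained at an endpoint, and $(h_*^{\beta+1-d}/n)^{1/2}\asymp h_*^\beta$. By (17),
$$\sum_U\Big\{\frac{\operatorname{cost}(H_U^*)}{\sqrt n}+\int_U(\mu-F_U^*-H_U^*)^2\Big\}\lessapprox h^{(3\beta+1)/2}+h_*^\beta .\tag{21}$$

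*Step 5: repair and validation.* Condition on batches 1–7. Take the smallest radius $\varrho$ in the grid with $\varrho\ge\operatorname{cost}(H_U^*)$. Then $\varrho\le2\operatorname{cost}(H_U^*)+1/n$.

Let $[\cdot]$ denote clipping to $[-\ell,\ell]$. Clipping $Y$ changes the regression function by $O(e^{-c\ell^2})$. The loss
$$\mathcal L_H=\mathbf 1_U(X)\big([Y]-[F_U(X)+H(X)]\big)^2$$
is $4\ell$-Lipschitz in $H(X)$. It is no larger than the same loss with $F_U+H$ left unclipped.

Write $\mathbb P_n$ for the average over batch 8 and $\mathbb P$ for its population counterpart. Each normalized atom $\chi/\varpi(\chi)$ has second moment at most $B$ and is bounded by $\sqrt n$. Let $\xi_i$ be independent random signs. Symmetrization, contraction and Bernstein's inequality give
$$\mathbb E\sup_{\operatorname{cost}(H)\le\varrho}(\mathbb P-\mathbb P_n)(\mathcal L_H-\mathcal L_0)\lesssim\ell\varrho\,\mathbb E\max_\chi\frac{|\mathbb P_n\xi\chi|}{\varpi(\chi)}\lesssim\frac{\ell^2\varrho}{\sqrt n}.$$
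Comparing the fitted $\hat H$ with the feasible $H_U^*$ yields
$$\mathbb E\,\mathbb P\mathcal L_{\hat H}\le\mathbb P\big\{\mathbf 1_U([Y]-F_U-H_U^*)^2\big\}+C\ell^2\varrho/\sqrt n+C/n .$$
Subtract $\mathbb P\{\mathbf 1_U\operatorname{Var}([Y]\mid X)\}$ from both sides. Since the density is bounded above and below, the clipped fit has expected squared error on $U$ at most
$$C\int_U(\mu-F_U-H_U^*)^2+C\ell^2\varrho/\sqrt n+C/n .$$

By Lemma C.2, validation costs a constant factor and adds $O(\ell/n)$ per cell. Over all cells this adds $O(\ell h^{2\beta})$, and $h^{2\beta}\le h^{(3\beta+1)/2}$. Summing (20) and (21) over the $\sigma^{-d}$ cubes gives
$$\mathcal R(\hat\mu)\lessapprox h_*^\beta+h^{(3\beta+1)/2}+n^{-2/3},$$
which is the stated bound. ∎

## Appendix C. Supplementary results

### C.1 Interpolation and selection

**Lemma C.1.** *Take a Leja set in a family of nodes, and let $b$ be any node of the family. The Lagrange weights at $t_b$ have absolute sum less than $2^q$. They reproduce at $t_b$ every polynomial of degree less than $q$.*

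*Proof.* Let $\mathcal I_j$ be interpolation at the first $j$ midpoints $t_1,\dots,t_j$, and put $\pi_j(t)=\prod_{i\le j}(t-t_i)$. Then
$$\mathcal I_{j+1}y=\mathcal I_jy+\big(y_{j+1}-\mathcal I_jy(t_{j+1})\big)\frac{\pi_j}{\pi_j(t_{j+1})}.$$
The last ratio has modulus at most one on the family. In supremum norm on the family, $\|\mathcal I_1\|=1$ and $\|\mathcal I_{j+1}\|\le2\|\mathcal I_j\|+1$. This proves the first claim.

If $q$ points were chosen, the second claim is immediate. Otherwise every midpoint in the family coincides with a chosen one, and interpolation is exact there. ∎

**Lemma C.2.** *Let $\mathcal H$ be a finite set of $K$-tuples of functions with values in $[-1,1]$, and let $E\subset\mathcal D$. Given $n'$ observations per task, let $\hat F\in\mathcal H$ minimize the total residual sum of squares on $E$. Then*
$$\mathbb E\sum_k\int_E(\hat F_k-\mu_k)^2\lesssim\min_{F\in\mathcal H}\sum_k\int_E(F_k-\mu_k)^2+\frac{\log|\mathcal H|}{n'} .$$

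*Proof.* For an observation from task $k$, put $y_i=(F_k-\mu_k)(X_i)\mathbf 1_E(X_i)$, so that $|y_i|\le2$. The excess residual sum of squares is $S_F=\sum_i(y_i^2-2\varepsilon_iy_i)$. Write $s_F=\mathbb ES_F$. We have
$$\mathbb E\big[e^{-(y_i^2-2\varepsilon_iy_i)/4}\mid X_i\big]\le e^{-y_i^2/8}\le1-y_i^2/16 .$$
Hence $\mathbb E\exp(s_F/16-S_F/4)\le1$, and so $\mathbb E\max_F(s_F/16-S_F/4)\le\log|\mathcal H|$. It follows that $\mathbb Es_{\hat F}\le4\min_Fs_F+16\log|\mathcal H|$. The density bounds finish the proof. ∎

### C.2 External results

**Lemma C.3** (Bernstein's inequality; Boucheron, Lugosi and Massart, 2013, Theorem 2.10). *Let $\xi_i$ be a function of the $i$-th observation with $|\xi_i|\le W_i(X_i)(2+|\varepsilon_i|)$. Suppose $0\le W_i\le W$ and $\sum_i\mathbb EW_i\le\Sigma$. Then*
$$\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>y\Big)\le2\exp\Big(-\frac{cy^2}{W(\Sigma+y)}\Big).$$

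The cited moment condition holds because $\mathbb E|\xi_i|^j\le C^jj!\,W^{j-1}\mathbb EW_i$.

**Lemma C.4** (Assouad's lemma; see Tsybakov, 2009, Section 2.7.2). *Let models be indexed by bits $(\omega_j)$, with Kullback–Leibler divergence at most one between neighbours. Suppose the target has orthogonal components, the $j$-th of which depends only on $\omega_j$ and takes two values at squared distance $d_j$. Then every estimator has maximal squared error at least $c\sum_jd_j$, for a universal $c>0$.*

**Lemma C.5** (van der Vaart and Wellner, 1996, Theorem 2.7.5). *For every probability measure $P$ on $\mathbb R$ and every $\epsilon\in(0,1]$, the functions $\mathbb R\to[-1,1]$ of variation at most one have an $\epsilon$-net in $L^2(P)$ with at most $e^{C/\epsilon}$ elements, all with values in $[-1,1]$.*

The cited theorem concerns bounded monotone functions, and the Jordan decomposition gives this form.
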